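\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\NE}{\textnormal{\textsc{ne}}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\PLNE}{\PL(\NE)}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\VAL}{\mathrm{VAL}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\ENT}{\mathrm{ENT}}
\renewcommand{\phi}{\varphi}

\title{Definable Connectives in Team Semantics: When Nonemptiness Becomes Complex}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Nonemptiness Becomes Complex}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Propositional logic with the nonemptiness atom $\NE$ is known to have NP-complete satisfiability, coNP-complete validity, and model checking in P. We determine whether these bounds survive when finitely many definable connectives are taken as primitive, both for this logic and for its extension by the bilateral negation. A decidable test on the definitions distinguishes three cases. In the first, the bounds survive. In the second, which includes exclusive disjunction, satisfiability is $\Pi^p_2$-complete and entailment is $\Pi^p_3$-complete, while model checking stays in P. The third is like the second, except that model checking is coNP-complete. Validity is coNP-complete in all three.
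\end{abstract}

\section{Introduction}

In team semantics \cite{hodges,vaananen}, a propositional formula is evaluated in a set of valuations, called a \emph{team}. One of the simplest nonclassical things to say about a team is that it is not empty. Adding an atom $\NE$ with this meaning to classical propositional logic $\PL$ yields the logic $\PLNE$ \cite{yv}. With the \emph{bilateral negation} added as well, one obtains the propositional fragment of Aloni's logic BSML for free-choice inferences \cite{aloni,aay}.

Anttila, Kontinen, and Yang \cite{aky} proved that satisfiability (SAT) for $\PLNE$ is NP-complete, validity (VAL) is coNP-complete, and model checking (MC) is in P. They relate these low bounds to two closure properties of the logic, convexity and union closure, and conjecture that many of their results carry over to other logics with these properties.

Their small model property bounds the size of a team by the number of \emph{occurrences} of $\NE$ in a formula. This number is sensitive to the use of abbreviations, which prompts our question: \emph{do the bounds depend on which definable connectives are taken as primitive?} For classical logic the answer is no. Any finite set of truth functions can be added without affecting the complexity of these problems, and by Spira's theorem \cite{spira} it can be eliminated again at polynomial cost.

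We show that with $\NE$ the answer is yes, and we classify the possibilities. A \emph{basis} is a finite set $B$ of defined connectives that includes $\wedge$, $\vee$, and $\NE$, and that includes the bilateral negation if any of its definitions uses it. The logic $\PL[B]$ takes these connectives as primitive. It has the same expressive power as $\PLNE$, and so it is convex and union closed. Definition~\ref{def:types} assigns each basis a type, I, II, or III, by a finite test on its definitions. We also treat the entailment problem (ENT).

\begin{theorem}\label{thm:main}
For every basis $B$, the complexity of $\PL[B]$ is determined by the type of $B$ as in Table~\ref{table}.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c|c}
\hline
Type & Example: $\wedge,\vee,\NE$ with & SAT & VAL & MC & ENT\\
& & Prop.~\ref{prop:sat} & Prop.~\ref{prop:val} & Props.~\ref{prop:mcP}, \ref{prop:mchard} & Prop.~\ref{prop:ent}\\
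\hline
I & $\neg$ & NP & coNP & $\in\mathrm P$ & coNP\\
II & $\neg$, exclusive disjunction & $\Pi^p_2$ & coNP & $\in\mathrm P$ & $\Pi^p_3$\\
III & majority, defined in DNF & $\Pi^p_2$ & coNP & coNP & $\Pi^p_3$\\
\hline
\end{tabular}
\caption{The complexity of $\PL[B]$. Entries other than ``$\in\mathrm P$'' denote completeness.}
\label{table}
\end{table}

Thus convexity and union closure alone do not account for the bounds on satisfiability and model checking, unless the polynomial hierarchy collapses. Moreover, the hard cases are the typical ones. In the presence of the bilateral negation, an irredundantly defined classical connective makes satisfiability $\Pi^p_2$-complete as soon as its definition mentions some argument twice (Theorem~\ref{thm:irr}). We also separate the three types exponentially in succinctness, without complexity-theoretic assumptions.

Classifications by the set of available connectives go back to Lewis \cite{lewis}, and M\"uller and Vollmer \cite{mv} gave one for model checking in modal dependence logic. These follow Post's lattice, which does not distinguish between sets of connectives that define one another. Our distinctions all lie within such a class. The closest analogue we know of is due to Berkholz, Kuske, and Schwarz \cite{bks}, who showed that the succinctness of standard modal logic depends on whether the biconditional is available in some form. In team semantics, there is work on which connectives are uniformly definable \cite{yang,ak} and on the cost of defining dependency atoms \cite{lv}. To our knowledge, the effect of definable connectives on the complexity of $\PLNE$ has not been considered.

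Section~\ref{sec:prelim} introduces the logics and the three types. Sections~\ref{sec:mc}, \ref{sec:sat}, and \ref{sec:val} prove Theorem~\ref{thm:main} for model checking, for satisfiability, and for validity and entailment, respectively. Section~\ref{sec:app} gives applications, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We first recall $\PLNE$, and then add defined connectives to it.

\begin{definition}[Syntax and semantics]
The formulas of $\PLNE$ are built with $\wedge$ and $\vee$ from the \emph{literals} $p$, $\neg p$, $\bot$, $\top$, and $\NE$. Formulas without $\NE$ are \emph{classical}. A \emph{team} $t$ is a set of valuations of a finite set of variables that includes the variables under consideration. We let
\begin{itemize}
\item $t\models\ell$ iff every $v\in t$ satisfies $\ell$, for classical literals $\ell$;
\item $t\models\NE$ iff $t\neq\emptyset$;
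\item $t\models\phi\wedge\psi$ iff $t\models\phi$ and $t\models\psi$;
\item $t\models\phi\vee\psi$ iff $t=s\cup u$ for some $s\models\phi$ and $u\models\psi$.
\end{itemize}
\end{definition}

A classical formula is true in $t$ iff every $v\in t$ satisfies it. Note also that $t\models\phi\vee\top$ iff some subteam of $t$ satisfies $\phi$. The \emph{flattening} $\phi^f$ is the result of replacing $\NE$ by $\top$ in $\phi$, and $|\phi|$ is the number of symbols in $\phi$.

As in \cite{aky}, MC asks whether $t\models\phi$ for an explicitly listed team $t$; SAT asks whether $\phi$ is true in some nonempty team; and VAL asks whether it is true in all nonempty teams. ENT asks whether $\phi\models\psi$, that is, whether every team satisfying $\phi$ satisfies $\psi$. Hardness refers to polynomial-time many-one reductions. We use the facts that validity of 3-DNF formulas is coNP-complete \cite{cook}, and that truth of quantified Boolean formulas is $\Pi^p_2$-complete for the prefix $\forall^*\exists^*$, even with a CNF matrix, and $\Pi^p_3$-complete for the prefix $\forall^*\exists^*\forall^*$ \cite{stockmeyer,wrathall}.

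A $k$-ary \emph{defined connective} $c$ is given by its \emph{definition} $\gamma_c$, a formula built with $\wedge$, $\vee$, and $\neg$ from $\bot$, $\top$, $\NE$, and placeholders $X_1,\dots,X_k$. Let $\gamma_c^1$ and $\gamma_c^0$ be the negation normal forms of $\gamma_c$ and $\neg\gamma_c$. These are obtained by pushing negations inwards, cancelling double negations, and finally rewriting $\neg\bot$ as $\top$ and both $\neg\top$ and $\neg\NE$ as $\bot$. We call $1$ and $0$ \emph{signs}, and write $X^1:=X$ and $X^0:=\neg X$; these count as literals. Each occurrence of a placeholder in $\gamma_c$ yields one occurrence in $\gamma_c^1$ and one in $\gamma_c^0$, with opposite signs. We regard $\wedge$, $\vee$, $\neg$, and the nullary $\NE$ as connectives defined by $X_1\wedge X_2$, $X_1\vee X_2$, $\neg X_1$, and $\NE$.

\begin{definition}[Bases]
A \emph{basis} is a finite set $B\supseteq\{\wedge,\vee,\NE\}$ of defined connectives such that either no definition contains $\neg$ ($B$ is \emph{positive}) or $\neg\in B$ ($B$ is \emph{bilateral}). The formulas of $\PL[B]$ are built from classical literals with the connectives in $B$.

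The \emph{unfoldings} $\phi^1,\phi^0\in\PLNE$ of such a formula are defined recursively. For a classical literal $\ell$, we let $\ell^1$ be $\ell$ and $\ell^0$ its complement. The formula $c(\phi_1,\dots,\phi_k)^\sigma$ is $\gamma_c^\sigma$ with each literal $X_i^\tau$ replaced by $\phi_i^\tau$. We let $t\models\phi$ iff $t\models\phi^1$.
\end{definition}

The two unfoldings express the support and anti-support conditions of BSML \cite{aay}, with each connective read as an abbreviation. For a valuation $v$, let $v(\phi)\in\{0,1\}$ be the classical truth value of $\phi$ when $\NE$ is read as $\top$, both in $\phi$ and in the definitions. It is computable in polynomial time, and by induction $v$ satisfies $(\phi^\sigma)^f$ iff $v(\phi)=\sigma$.

\begin{definition}[Guards]
Let $\delta$ be a formula of $\PLNE$ or one of the $\gamma_c^\sigma$, and let $o$ be an occurrence of a literal in $\delta$. The \emph{guard} of $o$ is the conjunction of the flattenings of all subformula occurrences that contain $o$, including $o$ and $\delta$. If $\delta=\gamma_c^\sigma$, we identify the guard with the set $G(o)\subseteq\{0,1\}^k$ of tuples that satisfy it.
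\end{definition}

If $o$ is an occurrence of $X_i^\tau$, then every tuple in $G(o)$ has $i$th entry $\tau$. The next lemma is a syntactic form of the decomposition of a convex property into a downward closed and an upward closed part (cf.\ \cite{ak}).

\begin{lemma}\label{lem:guard}
For $\phi\in\PLNE$, we have $t\models\phi$ iff every $v\in t$ satisfies $\phi^f$ and the guard of each occurrence of $\NE$ in $\phi$ is satisfied by some $v\in t$.
\end{lemma}
\begin{proof}
We use induction on $\phi$; literals are immediate. If $\phi$ is $\psi\wedge\chi$ or $\psi\vee\chi$, then its guards are those of $\psi$ and $\chi$, each conjoined with $\phi^f$. This gives both directions for $\wedge$, and the left-to-right direction for $\vee$. For the remaining direction, let $s$ and $u$ consist of the members of $t$ that satisfy $\psi^f$ and $\chi^f$, respectively. Then $t=s\cup u$. A member of $t$ that satisfies the guard of an occurrence in $\psi$ lies in $s$, so $s\models\psi$ by the induction hypothesis. Likewise $u\models\chi$. \qed
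\end{proof}

\begin{definition}[Routes]
A \emph{route} in $\phi\in\PL[B]$ is a sequence $(\psi_j,\sigma_j,o_j)_{j=0}^m$, where $\psi_j$ is a subformula occurrence with main connective $c_j\in B$, $\sigma_j$ is a sign, and $o_j$ is an occurrence of a literal in $\gamma_{c_j}^{\sigma_j}$, such that
\begin{itemize}
\item $\psi_0=\phi$ and $\sigma_0=1$;
\item for each $j<m$ there is an $i$ such that $o_j$ is an occurrence of $X_i^{\sigma_{j+1}}$ and $\psi_{j+1}$ is the $i$th argument of $\psi_j$;
\item $o_m$ is an occurrence of $\NE$.
\end{itemize}
A valuation $v$ \emph{follows} the route if, for every $j\le m$, the tuple of values that $v$ gives to the arguments of $\psi_j$ belongs to $G(o_j)$.
\end{definition}

Since $(\gamma_{c_j}^{\sigma_j})^f$ is a conjunct of the guard of $o_j$,
\begin{equation}\label{eq:sign}
\text{if $v$ follows the route, then $v(\psi_j)=\sigma_j$ for all $j\le m$.}
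\end{equation}

\begin{lemma}\label{lem:route}
For $\phi\in\PL[B]$, we have $t\models\phi$ iff $v(\phi)=1$ for all $v\in t$ and every route in $\phi$ is followed by some $v\in t$.
\end{lemma}
\begin{proof}
The routes correspond bijectively to the occurrences of $\NE$ in $\phi^1$. The subformulas of $\phi^1$ that contain such an occurrence are the substitution instances of the subformulas of $\gamma_{c_j}^{\sigma_j}$ that contain $o_j$, for $j\le m$. Hence $v$ satisfies its guard iff $v$ follows the route. Now apply Lemma~\ref{lem:guard}. \qed
\end{proof}

\begin{definition}[Types]\label{def:types}
A \emph{slot} of $B$ is a triple $(c,\sigma,i)$ such that $c\in B$, $X_i$ occurs in $\gamma_c$, and $\sigma$ is a sign, with $\sigma=1$ if $B$ is positive. Its \emph{occurrences} are the occurrences of the literals $X_i$ and $\neg X_i$ in $\gamma_c^\sigma$, and its \emph{guards} are their guards. The slot is \emph{mixed} if both literals occur, and \emph{pure} otherwise. It is \emph{live} if its guards, and the guards of all occurrences of $\NE$ in $\gamma_c^\sigma$, are nonempty.
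\begin{itemize}
\item A live pure slot is \emph{linear} if the intersection of its guards is one of its guards, \emph{splitting} if this intersection is empty, and \emph{overlapping} otherwise.
\item A mixed slot $(c,\sigma,i)$ is \emph{alternating} if both $(c,0,i)$ and $(c,1,i)$ are live.
\end{itemize}
The basis is of \emph{type III} if it has an overlapping slot. It is of \emph{type II} if it has no overlapping slot but has a splitting or an alternating one. Otherwise it is of \emph{type I}.
\end{definition}

A positive basis is never of type II, as its slots are pure and their nonempty guards all contain $(1,\dots,1)$.

\begin{example}\label{ex}
(a) A live slot with a single occurrence is linear. So a basis is of type I if no definition repeats a placeholder. This covers $\PLNE$ itself, the negation, and the might-operator $\Diamond X:=(X\wedge\NE)\vee\top$.

(b) Let $X\oplus Y:=(X\wedge\neg Y)\vee(\neg X\wedge Y)$. The guards of $X$ and $\neg X$ are $\{10\}$ and $\{01\}$ in $\gamma_\oplus^1$, and $\{11\}$ and $\{00\}$ in $\gamma_\oplus^0$; the case of $Y$ is symmetric. All four slots are alternating, so $\{\wedge,\vee,\NE,\neg,\oplus\}$ is of type II. To see the effect, consider
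\[p_1\oplus(p_2\oplus\cdots\oplus(p_n\oplus(q\wedge\NE))\cdots).\]
It contains $\NE$ once, but it has $2^{n-1}$ routes with pairwise different sequences of signs. By (\ref{eq:sign}), every team satisfying it has at least $2^{n-1}$ members.

(c) Define majority by $(X\wedge Y)\vee(X\wedge Z)\vee(Y\wedge Z)$. The guards of $X$ are $X\wedge Y$ and $X\wedge Z$, so any basis with this connective is of type III. If we instead define majority by $(X\vee Y)\wedge(X\vee Z)\wedge(Y\vee Z)$, both guards of $X$ are $X\wedge(Y\vee Z)$, and adding it to $\{\wedge,\vee,\NE\}$ gives type I. Adding $\neg$ as well gives type III, because of the slots with sign $0$.
\end{example}

From now on $B$ is a fixed basis, and $K\geq2$ is a bound on the number of occurrences of literals in each $\gamma_c^\sigma$. If $P$ is a condition on the values of a bounded number of variables, $[P]$ denotes a classical formula of bounded size that expresses it.

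\section{Model-Checking Problem}\label{sec:mc}

We show that model checking is in P for types I and II, and coNP-complete for type III. The idea for type II is that a formula may have exponentially many relevant routes, but it is then true only in very large teams.

For each linear slot, choose an occurrence whose guard is the intersection of the guards of the slot. Each position $j<m$ of a route uses an occurrence $o_j$ of some slot. Call the route \emph{reduced} if it uses the chosen occurrence whenever this slot is linear. Passing to the chosen occurrences turns any route into a reduced one, and every valuation that follows the new route follows the old one. Hence \emph{Lemma~\ref{lem:route} remains true when restricted to reduced routes}.

Let $r(\phi)$ be the number of reduced routes in $\phi$. They are the source-to-sink paths of an acyclic multigraph of size $O(|\phi|)$, whose vertices are the pairs $(\psi,\sigma)$ and a sink. So $r(\phi)$ can be computed in polynomial time, and the reduced routes can be listed in time polynomial in $|\phi|+r(\phi)$.

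\begin{lemma}\label{lem:count}
Suppose that $t\models\phi$, and let $d:=\lceil(K+1)\log_2K\rceil$. If $B$ is of type I, then $r(\phi)\le K^3|\phi|$. If $B$ is of type I or II, then $r(\phi)\le K^3|\phi|\,|t|^d$.
\end{lemma}
\begin{proof}
Every route is followed by a member of $t$. So we may assume that $t\neq\emptyset$, and every guard used on any route is nonempty. Fix a route $\pi=(\psi_j,\sigma_j,o_j)_{j=0}^m$, and call a position $j<m$ \emph{free} if its slot is not linear. We bound the number of free positions.

\emph{Mixed slots.} Let $j_1<\dots<j_\mu$ be the positions with mixed slots. Consider the routes through the same subformulas $\psi_0,\dots,\psi_m$. At a mixed position, all four pairs $(\sigma_j,\sigma_{j+1})$ are realized by occurrences. At a pure position, each of $\sigma_j$ and $\sigma_{j+1}$ determines the other. Hence every choice of signs at the positions $j_1+1,\dots,j_{\mu-1}+1$ is realized by a route that agrees with $\pi$ after position $j_\mu$. By (\ref{eq:sign}), different choices require different members of $t$. Thus $\mu\le1+\log_2|t|$.

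Moreover, if $1<l<\mu$, all four pairs of signs appear at position $j_l$ on these routes. So, for both signs $\sigma$, every occurrence of the corresponding slot is used on some route. So is every occurrence of $\NE$ in $\gamma^\sigma_{c_{j_l}}$, since a route may stop there. The slot at $j_l$ is therefore alternating. In type I this gives $\mu\le2$.

\emph{Pure slots.} Every pure slot on $\pi$ is live: replacing $o_j$ by another occurrence of the slot yields a route, and so does stopping at an occurrence of $\NE$ in $\gamma_{c_j}^{\sigma_j}$. In type I, no pure position is then free. In type II, the free pure positions have splitting slots; let there be $\nu$ of them. At each of these, replace $o_j$ by an occurrence of the same slot, chosen uniformly and independently at random. No tuple lies in all guards of a splitting slot, so a fixed valuation follows the resulting route with probability at most $(1-1/K)^\nu$. As some member of $t$ always follows it, $1\le|t|(1-1/K)^\nu$, whence $\nu\le K\ln|t|$.

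So every route has at most $M$ free positions, where $M=2$ in type I and $M=1+(K+1)\log_2|t|$ in type II. A reduced route can be reconstructed, from the top down, from $\psi_m$ and the list of its choices at the free positions and at position $m$. Each choice has at most $K$ options. Hence $r(\phi)\le K^{M+1}|\phi|$, which gives both bounds. \qed
\end{proof}

\begin{proposition}\label{prop:mcP}
If $B$ is of type I or II, then $\MC[\PL[B]]\in\mathrm P$.
\end{proposition}
\begin{proof}
Compute $r(\phi)$, and reject if it exceeds $K^3|\phi|\,|t|^d$. This is correct by Lemma~\ref{lem:count}. Otherwise, list the reduced routes and check the condition of Lemma~\ref{lem:route}. \qed
\end{proof}

For the lower bounds we nest a connective inside itself. Fix a splitting or overlapping slot $(c,\sigma,i)$. Let $X_i^\tau$ be the literal occurring in it, and let $c$ have arity $e+1$. For an $e$-tuple $\bar y$ of variables, form $D(\phi,\bar y)$ by applying $c$ to $\phi$ in place $i$ and to $\bar y$ in the other places, negating $\phi$ if $\tau=0$, and negating the result if $\sigma=0$. No negation is needed if $B$ is positive. The unfolding $D(\phi,\bar y)^1$ is $\gamma_c^\sigma$ with $\phi^1$ in place of $X_i^\tau$ and $\bar y$ in place of the other placeholders.

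For an occurrence $o$ in $\gamma_c^\sigma$, let $G'(o)\subseteq\{0,1\}^e$ consist of the tuples that belong to $G(o)$ once $\tau$ is inserted in place $i$. Put
\[\mathcal G:=\{G'(o)\mid o\text{ an occurrence of }X_i^\tau\},\quad
\mathcal N:=\{G'(o)\mid o\text{ an occurrence of }\NE\}.\]
The members of $\mathcal G$ are the guards of the slot with their constant $i$th entry deleted. The members of $\mathcal N$ are nonempty: the slot is live, and since it is pure, a guard stays true when the $i$th entry is changed to $\tau$.

Let $I:=\bigcap\mathcal G$. As the slot is not linear, every member of $\mathcal G$ has an element outside $I$. Let $H$ be a minimal subset of $\{0,1\}^e\setminus I$ that meets every member of $\mathcal G$. Then $|H|\geq2$, since a single such element would lie in $I$. Fix distinct $a_0,a_1\in H$. By minimality, there are $L_0,L_1\in\mathcal G$ with
\begin{equation}\label{eq:private}
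L_0\cap H=\{a_0\}\quad\text{and}\quad L_1\cap H=\{a_1\}.
\end{equation}
For $S\subseteq\{0,1\}^e$, a variable $q$, and disjoint $e$-tuples $\bar y_1,\dots,\bar y_n$ of further variables, define
\[\chi_0:=q\wedge\NE,\qquad
\chi_j:=D\big((\chi_{j-1}\wedge[\bar y_j\in S])\vee\top,\ \bar y_j\big),\qquad
\Xi_n^S:=\chi_n\vee\top.\]
The formula $\Xi_n^S$ has size $O(n)$.

\begin{lemma}\label{lem:chain}
We have $t\models\Xi_n^S$ iff both of the following hold.
\begin{itemize}
\item[(A)] For all $A_1,\dots,A_n\in\mathcal G$, some $v\in t$ has $v(q)=1$ and $v(\bar y_j)\in A_j\cap S$ for all $j$.
\item[(B)] For all $1\le l\le n$, $N\in\mathcal N$, and $A_{l+1},\dots,A_n\in\mathcal G$, some $v\in t$ has $v(\bar y_l)\in N$ and $v(\bar y_j)\in A_j\cap S$ for all $j>l$.
\end{itemize}
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:guard} to the unfolding. The formula $\Xi_n^S$ and the first arguments of $D$ have value $1$ under every valuation. An occurrence of $\NE$ in the unfolding originates either in $\chi_0$ or in the copy of $\gamma_c^\sigma$ at some level $l$. It is specified by its origin together with an arbitrary occurrence $o_j$ of $X_i^\tau$ for each higher level $j$.

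The origin contributes to the guard the condition $v(q)=1$, or the condition $v(\bar y_l)\in N$ for the corresponding $N\in\mathcal N$. Each higher level $j$ contributes $v(\bar y_j)\in G'(o_j)$, $v(\bar y_j)\in S$, and $v(\chi_{j-1})=1$. The last of these follows from the contribution of level $j-1$. So the guards are exactly the conditions listed in (A) and (B). \qed
\end{proof}

\begin{proposition}\label{prop:mchard}
If $B$ is of type III, then $\MC[\PL[B]]$ is $\mathrm{coNP}$-complete.
\end{proposition}
\begin{proof}
Inclusion: A route has polynomial size, and one can test in polynomial time whether a valuation follows it. So the condition of Lemma~\ref{lem:route} is in coNP.

Hardness: Use an overlapping slot, pick $a_*\in I$, and let $S:=\{0,1\}^e$. Let $\theta$ be a 3-DNF formula in $x_1,\dots,x_n$, without contradictory terms. Let $t_0$ consist of the $O(n)$ valuations $v$ with $v(q)=0$ and $v(\bar y_j)=a_*$ for all but at most one $j$. For each term $T$ of $\theta$, let $t_T$ consist of the valuations $v$ with $v(q)=1$ such that, for all $j$,
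\[v(\bar y_j)\in
\begin{cases}
\{a_1\}&\text{if $x_j$ is a conjunct of $T$,}\\
H\setminus\{a_1\}&\text{if $\neg x_j$ is a conjunct of $T$,}\\
\{a_*\}&\text{otherwise.}
\end{cases}\]
Since $|t_T|\le|H|^3$, the team $t:=t_0\cup\bigcup_Tt_T$ can be constructed in polynomial time. Condition (B) is witnessed in $t_0$. It remains to show that (A) holds iff $\theta$ is valid.

Suppose that $\theta$ is valid, and let $A_1,\dots,A_n\in\mathcal G$. Pick $h_j\in A_j\cap H$, and make $x_j$ true iff $h_j=a_1$. Some term $T$ is then true. Let $v(q)=1$, and let $v(\bar y_j)$ be $h_j$ if the variable $x_j$ appears in $T$, and $a_*$ otherwise. Then $v\in t_T$, and $v$ is the required witness.

Conversely, suppose that (A) holds, and let $\bar b\in\{0,1\}^n$. Take a witness $v$ for the sets $A_j:=L_{b_j}$. As $v(q)=1$, we have $v\in t_T$ for some $T$. Whenever the variable $x_j$ appears in $T$, we have $v(\bar y_j)\in H$, so $v(\bar y_j)=a_{b_j}$ by (\ref{eq:private}). Hence $\bar b$ satisfies $T$. \qed
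\end{proof}

\section{Satisfiability Problem}\label{sec:sat}

For type I, the small model property of \cite{aky} persists in the following form.

\begin{lemma}[Small model property]\label{lem:small}
If $B$ is of type I and $\phi\in\PL[B]$ is satisfiable, then $\phi$ is true in a nonempty team of size at most $K^3|\phi|$.
\end{lemma}
\begin{proof}
From a nonempty team satisfying $\phi$, select for each reduced route a valuation that follows it. If there are no routes, select any one valuation. Apply Lemmas~\ref{lem:route} and~\ref{lem:count}. \qed
\end{proof}

For the other types it fails. Say that $t$ is \emph{full on} a tuple $\bar x$ of distinct variables if every tuple of truth values is $v(\bar x)$ for some $v\in t$. Fullness is definable with Boolean negation, and is used for lower bounds in that setting in \cite{hkvv}. The following approximation to it suffices for us.

\begin{lemma}\label{lem:full}
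Let $B$ be of type II or III. Given $\bar x=x_1\dots x_n$, one can construct in polynomial time a formula $\Phi(\bar x)\in\PL[B]$ of size $O(n)$, with a tuple $\bar u$ of fresh auxiliary variables, such that
\begin{enumerate}
\item every team that is full on $\bar x\bar u$ satisfies $\Phi(\bar x)$;
\item every team that satisfies $\Phi(\bar x)$ is full on $\bar x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Case 1: $B$ has a splitting or overlapping slot.} In the notation of Section~\ref{sec:mc}, let $\bar u:=q\bar y_1\dots\bar y_n$ and
\[\Phi(\bar x):=\Big(\Xi_n^H\wedge\bigwedge_{j=1}^n[\,x_j=1\text{ iff }\bar y_j=a_1]\Big)\vee\top.\]
If $t$ is full on $\bar x\bar u$, then the subteam defined by the classical conjuncts is full on $\bar u$. It satisfies (A) and (B), because the members of $\mathcal N$ and the sets $A\cap H$ for $A\in\mathcal G$ are nonempty. This proves 1. For 2, let $\bar b\in\{0,1\}^n$, and apply (A) with $A_j:=L_{b_j}$ to a subteam satisfying the left disjunct. By (\ref{eq:private}), the witness has $v(\bar y_j)=a_{b_j}$ for all $j$, so $v(\bar x)=\bar b$.

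\emph{Case 2: $B$ has an alternating slot $(c,\sigma,i)$.} Write the $i$th argument of $c$ first, and let $F$ be the truth function of $c$, with $\NE$ read as $\top$. Let $\bar u:=x_0\bar y_1\dots\bar y_{n+1}$, let $\eta_0:=x_0\wedge\NE$, and let $\eta_j:=c(\eta_{j-1},\bar y_j)$ for $1\le j\le n+1$. Put
\[\Phi(\bar x):=\Big(\eta_{n+1}\wedge\bigwedge_{j=1}^n[\,x_j=F(x_{j-1},\bar y_j)]\Big)\vee\top.\]
The classical conjuncts say that $v(x_j)=v(\eta_j)$ for $1\le j\le n$. Both $\gamma_c^1$ and $\gamma_c^0$ have nonempty guards, so $F$ takes both values. By induction, so does each $\eta_j$.

We claim that every route in $\eta_{n+1}$ is followed by some valuation $v$ of $\bar u$, which we construct from the bottom up. If the route ends inside $\eta_0$, its sign at $\eta_0$ is $1$, and we let $v(x_0):=1$. Otherwise it ends at an occurrence of $\NE$ in the definition of $c$, at some $\eta_l$. We then take a tuple $(b,a)$ in the guard of that occurrence, let $v(\bar y_l):=a$, and choose the lower variables so that $v(\eta_{l-1})=b$. At each higher $\eta_j$, the route uses an occurrence of some $X_i^\tau$, and we have already ensured that $v(\eta_{j-1})=\tau$. The guard of this occurrence is nonempty, so it contains a tuple $(\tau,a)$. Letting $v(\bar y_j):=a$ satisfies the guard, and so makes $v(\eta_j)$ equal to the sign of the route at $\eta_j$. This proves the claim.

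If $t$ is full on $\bar x\bar u$, let $s$ consist of the $v\in t$ that satisfy the classical conjuncts and have $v(\eta_{n+1})=1$. Every valuation of $\bar u$ that gives $\eta_{n+1}$ the value $1$ extends to a member of $s$. So $s\models\eta_{n+1}$ by the claim and Lemma~\ref{lem:route}, which proves 1. For 2, let $\bar b\in\{0,1\}^n$. As the slot is mixed, some route in $\eta_{n+1}$ has sign $b_j$ at $\eta_j$ for $1\le j\le n$, and sign $1$ at $\eta_0$. A subteam satisfying the left disjunct contains a valuation $v$ that follows this route, and $v(\bar x)=\bar b$ by (\ref{eq:sign}). \qed
\end{proof}

\begin{proposition}\label{prop:sat}
$\SAT[\PL[B]]$ is $\mathrm{NP}$-complete if $B$ is of type I, and $\Pi^p_2$-complete otherwise.
\end{proposition}
\begin{proof}
Inclusion: For type I, guess a team as in Lemma~\ref{lem:small} and apply Proposition~\ref{prop:mcP}. In general, $\phi$ is satisfiable iff $v(\phi)=1$ for some $v$ and every route in $\phi$ is followed by some valuation. This condition is necessary by Lemma~\ref{lem:route}. If it holds, then $\{v\mid v(\phi)=1\}$ satisfies $\phi$, by the same lemma and (\ref{eq:sign}). The condition is in $\Pi^p_2$.

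Hardness: NP-hardness is inherited from $\PL$. For types II and III, we show that $\forall\bar x\exists\bar z\,\theta$, with $\theta$ classical, is true iff $\theta\wedge\Phi(\bar x)$ is satisfiable. If it is true, the team of all valuations of $\bar x\bar z\bar u$ satisfying $\theta$ is full on $\bar x\bar u$, and so satisfies $\theta\wedge\Phi(\bar x)$. Conversely, a team satisfying this formula is full on $\bar x$, and all its members satisfy $\theta$. \qed
\end{proof}

\section{Validity and Entailment Problems}\label{sec:val}

The complexity of validity does not depend on the basis, essentially because union closure reduces the problem to singleton teams (cf.\ \cite{hkvv,aky}).

\begin{proposition}\label{prop:val}
For every basis $B$, $\VAL[\PL[B]]$ is $\mathrm{coNP}$-complete.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:route}, $\phi$ is true in all nonempty teams iff every valuation $v$ has $v(\phi)=1$ and follows every route. This condition is in coNP. Hardness is inherited from $\PL$. \qed
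\end{proof}

Entailment, on the other hand, rises by two levels of the polynomial hierarchy.

\begin{lemma}\label{lem:ent}
We have $\phi\models\psi$ iff both of the following hold.
\begin{enumerate}
\item Some reduced route in $\phi$ is followed by no valuation, or $v(\phi)\le v(\psi)$ for all~$v$.
\item For every reduced route $\rho$ in $\psi$, there is a reduced route $\pi$ in $\phi$ such that every valuation following $\pi$ follows $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:route} for reduced routes. Suppose that 1 and 2 hold and that $t\models\phi$. Every reduced route in $\phi$ is followed in $t$. Hence $v(\psi)=1$ for all $v\in t$ by 1, and every reduced route in $\psi$ is followed in $t$ by 2. So $t\models\psi$.

Conversely, let $t:=\{v\mid v(\phi)=1\}$. By (\ref{eq:sign}), $t$ contains every valuation that follows a route in $\phi$. If 1 fails, then $t$ satisfies $\phi$ but not $\psi$. If 2 fails for $\rho$, then the members of $t$ that do not follow $\rho$ form a team that satisfies $\phi$ but not $\psi$. \qed
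\end{proof}

\begin{proposition}\label{prop:ent}
$\ENT[\PL[B]]$ is $\mathrm{coNP}$-complete if $B$ is of type I, and $\Pi^p_3$-complete otherwise.
\end{proposition}
\begin{proof}
Inclusion: In Lemma~\ref{lem:ent}, condition 1 is in $\Sigma^p_2$ and condition 2 is in $\Pi^p_3$. Suppose that $B$ is of type I. By Lemma~\ref{lem:count}, a formula $\chi$ with $r(\chi)>K^3|\chi|$ is true in no team. If $\phi$ or $\psi$ is such a formula, replace it by $\bot\wedge\NE$. The reduced routes can now be listed in polynomial time. Conditions 1 and 2 become conjunctions and disjunctions of polynomially many coNP conditions, and so are in coNP.

Hardness: The problem is coNP-hard because a classical $\alpha$ is valid iff $\top\models\alpha$. For types II and III, consider $\forall\bar x\exists\bar x'\forall\bar z\,\theta$ with $\theta$ classical. Let $\bar u$ be the auxiliary variables of $\Phi(\bar x)$, and put
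\[\phi:=\Phi(\bar x\bar x'\bar u),\qquad\psi:=(\theta\wedge\Phi(\bar x))\vee\top,\]
where $\phi$ has its own fresh auxiliary variables $\bar w$.

Suppose that the quantified formula is true and that $t\models\phi$. Then $t$ is full on $\bar x\bar x'\bar u$. Given values for $\bar x\bar u$, choose values for $\bar x'$ that make $\forall\bar z\,\theta$ true. Some member of $t$ takes all these values, and it satisfies $\theta$. So the subteam defined by $\theta$ is full on $\bar x\bar u$, and $t\models\psi$.

Suppose that the quantified formula is false, as witnessed by the value $\bar b$ of $\bar x$. Let $t$ consist of all valuations $v$ such that $v(\bar x)\neq\bar b$ or $v(\theta)=0$. This team is full on $\bar x\bar x'\bar u\bar w$, so $t\models\phi$. No subteam satisfying $\theta$ is full on $\bar x$, so $t\not\models\psi$. \qed
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. Case 2 of Lemma~\ref{lem:full} does not use the connective $\neg$, so the second row of Table~\ref{table} also holds for $\PLNE$ extended by $\oplus$ alone.

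\section{Applications}\label{sec:app}

We first apply the classification to classical connectives. Call an $\NE$-free definition \emph{irredundant} if replacing any one occurrence of a placeholder by $\top$, or by $\bot$, changes its truth function. This is the notion used in the fault testing of circuits. A definition of a truth function with as few placeholder occurrences as possible is irredundant.

\begin{theorem}\label{thm:irr}
Let $B$ consist of $\wedge$, $\vee$, $\NE$, $\neg$, and finitely many connectives with irredundant $\NE$-free definitions. Then $B$ is of type I iff no definition repeats a placeholder. If some $\neg$-free definition repeats a placeholder, then $B$ is of type III.
\end{theorem}
\begin{proof}
If no placeholder is repeated, Example~\ref{ex}(a) applies. So let $X_i$ occur at least twice in $\gamma_c$.

Let $o$ be an occurrence of a slot $(c,\sigma,i)$. By irredundancy, replacing $o$ by $\bot$ changes the value of $\gamma_c^\sigma$ at some tuple $a_o$. It must then change the value of every subformula containing $o$ from $1$ to $0$. Hence $a_o\in G(o)$, and in each disjunction containing $o$, the disjunct without $o$ is false at $a_o$. In particular, both $(c,0,i)$ and $(c,1,i)$ are live. If they are mixed, they are alternating, and $B$ is not of type I.

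Assume that they are pure. Say that two occurrences \emph{meet} at the smallest subformula containing both. Suppose that $(c,\sigma,i)$ is linear, with least guard $G(o)$. For every other occurrence $o'$ of the slot we have $a_o\in G(o')$, so all subformulas containing $o'$ are true at $a_o$. Therefore $o$ meets every such $o'$ at a conjunction of $\gamma_c^\sigma$.

The syntax trees of $\gamma_c^1$ and $\gamma_c^0$ have the same shape, with $\wedge$ and $\vee$ exchanged. If both slots were linear, then in $\gamma_c^1$ some occurrence of the slot would meet all others at conjunctions, and some occurrence would meet all others at disjunctions. With at least two occurrences, this is impossible. So one of the slots is splitting or overlapping. If $\gamma_c$ is $\neg$-free, every nonempty guard in $\gamma_c^\sigma$ contains $(\sigma,\dots,\sigma)$, and the slot is overlapping. \qed
\end{proof}

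Next, we show that the three types differ unconditionally.

\begin{proposition}[Succinctness]
\begin{enumerate}
\item If $B$ is of type I, every formula of $\PL[B]$ has an equivalent of polynomial size in $\PLNE$.
\item If $B$ is of type II or III, $\PL[B]$ has formulas of size $O(n)$ whose equivalents over any fixed basis of type I have size $\Omega(2^n)$.
\item If $B$ is of type III, $\PL[B]$ has formulas of size $O(n)$ whose equivalents over any fixed basis of type II have size at least $2^n/n^{O(1)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. If $\phi$ is true in no team, take $\bot\wedge\NE$. Otherwise $r(\phi)\le K^3|\phi|$, and $\phi$ is equivalent to $\alpha\wedge\bigwedge_\pi((\alpha_\pi\wedge\NE)\vee\top)$. Here $\pi$ ranges over the reduced routes, $\alpha$ expresses that $v(\phi)=1$, and $\alpha_\pi$ expresses that $v$ follows $\pi$. These conditions have Boolean formulas of size $O(|\phi|^2)$ over a fixed finite set of truth functions. By Spira's theorem \cite{spira}, they have classical equivalents of polynomial size.

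2. The formula $\Phi(x_1\dots x_n)$ is satisfiable, but only in teams of size at least $2^n$. Apply Lemma~\ref{lem:small}.

3. We use the notation of the proof of Proposition~\ref{prop:mchard}. Let $\psi$ be equivalent to $\Xi_n^S$ and written over a basis of type II; we give any additional variables of $\psi$ the value $0$. Adding to $t_0$ the valuation with $v(q)=1$ and all $v(\bar y_j)=a_*$ yields a team of size $O(n)$ that satisfies $\Xi_n^S$. By Lemma~\ref{lem:count}, $r(\psi)\le|\psi|\,n^{O(1)}$.

Now let $s$ consist of $t_0$ and all $v$ with $v(q)=1$ and $v(\bar y_j)\in H$ for all $j$. Then $s\models\Xi_n^S$. For $\bar b\in\{0,1\}^n$, let $v_{\bar b}(q)=1$ and $v_{\bar b}(\bar y_j)=a_{b_j}$. By (\ref{eq:private}), this is the only witness in $s$ for (A) with $A_j=L_{b_j}$. So $s\models\psi$ but $s\setminus\{v_{\bar b}\}\not\models\psi$. Hence some reduced route in $\psi$ is followed by $v_{\bar b}$ and by no other member of $s$. It follows that $r(\psi)\geq2^n$. \qed
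\end{proof}

In linguistic applications, $\NE$ enters through Aloni's \emph{neglect-zero enrichment} \cite{aloni}. In the version described in \cite{aky}, the enrichment $\alpha^+$ of $\alpha$ is obtained by conjoining $\NE$ to every subformula. If $\alpha$ is classical, the satisfiability of $\alpha^+$ is decidable in NP by \cite{aky}. Exclusive disjunction, defined as in Example~\ref{ex}(b), raises the complexity even for these special formulas.

\begin{proposition}
For formulas $\alpha$ built from classical literals with $\wedge$, $\vee$, and $\oplus$, it is $\Pi^p_2$-complete to decide whether $\alpha^+$ is satisfiable.
\end{proposition}
\begin{proof}
Inclusion follows from Proposition~\ref{prop:sat}. For hardness, consider $\forall\bar x\exists\bar z\,\theta$ with $\theta$ in CNF. Adding a new universally quantified variable to every clause does not change the truth value. So we may assume that $x_1$ is a disjunct of every clause and that $\neg x_1$ does not occur. With fresh variables $w$ and $w'$, let
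\[\beta:=w\oplus(x_1\oplus\cdots\oplus(x_n\oplus w')\cdots),\qquad\alpha:=\theta\wedge\beta.\]

Suppose that $t\models\alpha^+$, and let $\bar b\in\{0,1\}^n$. Take a valuation $v_0$ with $v_0(\bar x)=\bar b$ and $v_0(w')=v_0(\beta)=1$. There is a route to the $\NE$ conjoined to $w'$ whose signs are the values under $v_0$ of the subformulas it visits. Some $v\in t$ follows it. By (\ref{eq:sign}), $v$ agrees with $v_0$ on all subformulas of $\beta$ that contain $w'$, so $v(\bar x)=\bar b$. Also $v(\theta)=1$. Hence the quantified formula is true.

Conversely, suppose that it is true. As in the proof of Proposition~\ref{prop:sat}, it suffices to show that every route in $\alpha^+$ is followed by some valuation. A route that does not enter $\beta^+$ is followed by any valuation satisfying $x_1$, one suitable literal of $\theta$, and $\beta$. Such a valuation exists, since $w$ can be chosen last. A route that enters $\beta^+$ is followed by any valuation that satisfies $\theta$ and gives each visited subformula of $\beta$ its sign as value. As no variable is repeated in $\beta$, some choice of values for $w,\bar x,w'$ meets the second requirement. Values for $\bar z$ that meet the first then exist by assumption. \qed
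\end{proof}

Finally, one can abbreviate without new connectives, by writing a formula as a directed acyclic graph in which subformulas may be shared.

\begin{corollary}
For formulas of $\PLNE$ given as directed acyclic graphs, satisfiability is $\Pi^p_2$-complete, entailment is $\Pi^p_3$-complete, and validity and model checking are $\mathrm{coNP}$-complete.
\end{corollary}
\begin{proof}
Routes are now paths in the graph. They still have polynomial size, and one can still test in polynomial time whether a valuation follows one. So the general upper bounds in Propositions~\ref{prop:mchard}--\ref{prop:ent} apply. For hardness, take a positive basis of type III. The unfolding of a formula over this basis is represented by a graph of linear size, with one copy of $\gamma_c^1$ for each occurrence of a connective $c$. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

We have classified the extensions of $\PLNE$, and of its bilateral version, by finitely many definable connectives. These logics all express the same team properties, yet they fall into three classes with respect to complexity and succinctness. Of the three bounds in \cite{aky}, the one for validity holds throughout. Unless the polynomial hierarchy collapses, the one for model checking holds exactly in types I and II, and the one for satisfiability exactly in type I.

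Several questions remain. We have not classified the sets of connectives whose definitions use the bilateral negation but which do not contain it, although our upper bounds apply to them once it is added. Our results also leave open the conjecture of \cite{aky} for the modal extensions of $\PLNE$; one may ask there what happens when definitions contain modalities. Lastly, our question can be posed for propositional dependence and inclusion logic, where Lemma~\ref{lem:guard} is not available.

\end{document}
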